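\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\nullspace}{null}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\zero}{\mathbf{0}}

\title{A short proof for the rank one algorithm computing minimal upper bounds in the Loewner order}
\author{Claude}
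\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a non-empty finite set of $n\times n$ Hermitian matrices and an upper bound $B$ for it in the \emph{Loewner order}, an algorithm of Humeniuk, Jarry-Bolduc, Pascua and Williams reaches a minimal upper bound by subtracting at most $n$ rank one matrices from $B$. We give a simpler proof of their theorem. A one-line computation with a sum of squares shows both that the subtracted directions are linearly independent and that the output is minimal. The proof uses neither the optimality of the step lengths nor a monotone chain of subspaces. We deduce that a run ending at $M$ takes exactly $\rank(B-M)$ iterations, and that every minimal upper bound $M\le B$ is the output of some run.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Hermitian matrices are commonly compared in the \emph{Loewner order} \cite{Loewner}, where $A\le B$ means that $B-A$ is positive semidefinite. By a theorem of Kadison \cite{Kadison}, two incomparable matrices never have a least upper bound. Applications in control theory \cite{GaubertStott} and quantum information \cite{WernerWolf} therefore work with \emph{minimal} upper bounds.

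Ando \cite{Ando} described the minimal upper bounds of two matrices. For a finite set $\{A_1,\dots,A_k\}$, Stott \cite[Theorem 1.15]{Stott} showed that an upper bound $B$ is minimal exactly when the null spaces of the matrices $B-A_i$ together span the whole space (see also \cite[Theorem 1]{GaubertStott}). G\"unther and Klotz \cite{GuntherKlotz} study the corresponding questions for infinite sets and for operators.

Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{HJPW} turned Stott's criterion into an algorithm, which subtracts rank one matrices from a given upper bound until the criterion holds. Their main theorem \cite[Theorem 3.7]{HJPW} says that, for $n\times n$ matrices, every run stops at a minimal upper bound within $n$ iterations. For the real upper bounds of a particular pair of matrices, a null space criterion and a rank one scheme go back to Werner and Wolf \cite{WernerWolf}. Ma \cite[Theorem 4]{Ma} treats the real upper bounds of any two Hermitian matrices, with updates built from parallel sums.

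The termination proofs in \cite{HJPW} and \cite{Ma} have a common plan. They show that each step is as long as possible, infer that some column space shrinks, and conclude that a chain of subspaces attached to the iterates is strictly monotone. In \cite{HJPW}, this takes a lemma in three parts and a proposition (Lemma 3.1 and Proposition 3.6 there). Minimality of the output is established separately (Lemmas 2.3 and 3.2 and Proposition 3.3 there).

Our goal is to prove the full theorem, over the real or complex numbers, without that plan. We show directly that \emph{the subtracted directions are linearly independent}. Each iteration computes a vector that is not orthogonal to the current direction, and on which the new upper bound agrees with some $A_j$. All later directions must be orthogonal to this vector, or the upper bound would drop below $A_j$ there. The same observation proves minimality. The only other ingredient is the Cauchy--Schwarz inequality, used as in \cite{HJPW} to check that the iterates are upper bounds.

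Section \ref{sec:preliminaries} fixes notation. Section \ref{sec:main} states the algorithm and proves the theorem. It then gives some by-products, which correct the iteration count in \cite[Remark 3.8]{HJPW} and answer the question in \cite[Remark 3.10]{HJPW}. Section \ref{sec:conclusion} summarizes and mentions what is left open.

\section{Preliminaries}\label{sec:preliminaries}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. Hermitian matrices are $n\times n$ with entries in $\F$, and all arithmetic is exact. We write $\langle \uu,\vv\rangle=\vv^\ast\uu$, so that
\[
\e\e^\ast\vv=\langle \vv,\e\rangle\,\e
\qquad\text{and}\qquad
\langle \e\e^\ast\vv,\vv\rangle=|\langle \e,\vv\rangle|^2 .
\]

\begin{definition}[Loewner order and minimal upper bounds]
For Hermitian matrices $A$ and $B$, we write $A\le B$ if $\langle A\vv,\vv\rangle\le\langle B\vv,\vv\rangle$ for all $\vv\in\F^n$. An \emph{upper bound} for a set of Hermitian matrices is a Hermitian matrix $B$ with $A\le B$ for each $A$ in the set. It is \emph{minimal} if the only upper bound $C\le B$ is $C=B$.
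\end{definition}

We use two textbook facts \cite{HornJohnson}. A Hermitian matrix $P$ satisfies $\col(P)=\nullspace(P)^\perp$. If $P\ge\zero$, then $P$ is a finite sum of matrices $\f\f^\ast$. We also record the Cauchy--Schwarz inequality in matrix form.

\begin{lemma}\label{lem:cs}
If $P\ge\zero$ and $P\uu=\e\ne\zero$, then $\langle \e,\uu\rangle>0$ and $\e\e^\ast/\langle \e,\uu\rangle\le P$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz for the semidefinite form $\langle P\,\cdot\,,\cdot\,\rangle$ gives
\[
|\langle \e,\vv\rangle|^2=|\langle P\uu,\vv\rangle|^2\le\langle \e,\uu\rangle\langle P\vv,\vv\rangle
\qquad\text{for all }\vv\in\F^n.
\]
Taking $\vv=\e$ shows that $\langle \e,\uu\rangle>0$, and we may divide by this number.
\end{proof}

\section{Main Results}\label{sec:main}

Both termination and minimality will come from the following observation.

\begin{lemma}\label{lem:squares}
Let $X$ and $A$ be Hermitian. If $X-\sum_s\mu_s\f_s\f_s^\ast\ge A$, where the sum is finite and all $\mu_s>0$, then every $\f_s$ is orthogonal to $\nullspace(X-A)$.
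\end{lemma}

\begin{proof}
For $\vv\in\nullspace(X-A)$, we have $\sum_s\mu_s|\langle \f_s,\vv\rangle|^2\le\langle (X-A)\vv,\vv\rangle=0$.
\end{proof}

\begin{algorithm}[{\cite[Algorithm 3.4]{HJPW}}]\label{alg}
The input is a set $\{A_1,\dots,A_k\}$ of Hermitian matrices, $k\ge1$, and an upper bound $B_0=B$ for it. Iteration $r=0,1,2,\dots$ is as follows.
\begin{enumerate}
\item Let $E_r=\sum_{i=1}^k\nullspace(B_r-A_i)$. If $E_r=\F^n$, stop and return $B_r$.
\item Choose any nonzero \emph{direction} $\e_r\in E_r^\perp=\bigcap_{i=1}^k\col(B_r-A_i)$. For each $i$, choose any $\uu_i$ with $(B_r-A_i)\uu_i=\e_r$.
\item Put $\lambda_r=\min_i 1/\langle \e_r,\uu_i\rangle$ and $B_{r+1}=B_r-\lambda_r\e_r\e_r^\ast$.
\end{enumerate}
A run that returns $B_m$ is said to take $m$ iterations.
\end{algorithm}

The next statement is \cite[Theorem 3.7]{HJPW}, with the last sentence added.

\begin{theorem}\label{thm:main}
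Let $B$ be an upper bound for a non-empty finite set $\{A_1,\dots,A_k\}$ of $n\times n$ Hermitian matrices. Whatever choices are made, Algorithm \ref{alg} is well defined and returns a minimal upper bound $B_m\le B$ after $m\le n$ iterations. The directions $\e_0,\dots,\e_{m-1}$ are linearly independent.
\end{theorem}

\begin{proof}
If $B_r$ is an upper bound at which the algorithm does not stop, then Lemma \ref{lem:cs}, applied to each $B_r-A_i$, gives $\lambda_r>0$ and $\lambda_r\e_r\e_r^\ast\le B_r-A_i$. So the iterates form a decreasing sequence of upper bounds.

\emph{Termination.} Suppose that $B_m$ has been computed, and let $r<m$. Let $j$ attain the minimum in iteration $r$, and let $\w$ be the vector $\uu_j$ of that iteration. Then $\langle \w,\e_r\rangle=1/\lambda_r$, so
\begin{equation}\label{eq:pivot}
(B_{r+1}-A_j)\w=\e_r-\lambda_r\langle \w,\e_r\rangle\,\e_r=\zero .
\end{equation}
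Since $B_{r+1}-\sum_{r<s<m}\lambda_s\e_s\e_s^\ast=B_m\ge A_j$, Lemma \ref{lem:squares} shows that $\w$ is orthogonal to $\e_{r+1},\dots,\e_{m-1}$. It is not orthogonal to $\e_r$. Thus no direction is a linear combination of later ones, so the directions are independent and $m\le n$.

\emph{Minimality.} Let $B_m$ be the output, so that $E_m=\F^n$. Any upper bound $C\le B_m$ can be written as $C=B_m-\sum_s\f_s\f_s^\ast$. By Lemma \ref{lem:squares}, applied to each $A_i$, every $\f_s$ is orthogonal to $E_m$ and hence is zero. So $C=B_m$.
\end{proof}

\begin{remark}
The two lemmas are standard. Lemma \ref{lem:cs}, and Lemma \ref{lem:squares} for a single term, occur within the proof of \cite[Lemma 3.1(1)]{HJPW}. The minimality paragraph is a rewording of the usual proof that Stott's condition is sufficient. Identity \eqref{eq:pivot} is the one behind Wedderburn's rank reduction \cite{Wedderburn,CFG}, and for $k=1$ the orthogonality relations above are the triangular structure of a Cholesky factorization. The simplification comes from applying Lemma \ref{lem:squares} to all later iterations at once, which works even though $j$ changes with $r$.
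\end{remark}

\begin{remark}
The statement of the algorithm in \cite{HJPW} also notes that $1/\langle \e_r,\uu_i\rangle$ is the largest $\mu$ with $\mu\e_r\e_r^\ast\le B_r-A_i$. We did not need this, but it is quickly checked. That value is admissible by Lemma \ref{lem:cs}, and evaluating the inequality at $\uu_i$ gives $\mu\langle \e_r,\uu_i\rangle^2\le\langle \e_r,\uu_i\rangle$.
\end{remark}

The rest of this section contains by-products. The first is Stott's criterion, and the second is the exact number of iterations.

\begin{corollary}\label{cor}
Let $B$ be an upper bound for $\{A_1,\dots,A_k\}$, and let $E_0=\sum_i\nullspace(B-A_i)$.
\begin{enumerate}
\item[(1)] The upper bound $B$ is minimal if and only if $E_0=\F^n$.
\item[(2)] A run of Algorithm \ref{alg} from $B$ that returns $M$ takes exactly $\rank(B-M)$ iterations, and this number is at most $n-\dim E_0$.
\end{enumerate}
\end{corollary}

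\begin{proof}
(1) If $E_0=\F^n$, the algorithm returns $B$, which is therefore minimal. Otherwise it produces an upper bound $B_1\le B$ with $B_1\ne B$.

(2) We have $B-M=FF^\ast$, where $F$ has the $m$ independent columns $\sqrt{\lambda_r}\,\e_r$. Hence $\rank(B-M)=m$. These columns lie in $E_0^\perp$ by Lemma \ref{lem:squares}.
\end{proof}

It is stated in \cite[Remark 3.8]{HJPW} that the number of iterations always equals $n-\dim E_0$. The next example shows that it can be smaller. This does not affect the main theorem of that paper.

\begin{example}
Let
\[
A_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
Both $B-A_1$ and $B-A_2$ are positive definite, so $n-\dim E_0=2$. The direction $\e_0=[1\;\;1]^\top$ gives $\uu_1=[1\;\;0]^\top$, $\uu_2=[0\;\;1]^\top$ and $\lambda_0=1$. Then $B_1$ is the identity matrix and $E_1=\F^2$, so this run takes one iteration.

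The direction $\e_0=[1\;\;0]^\top$ instead gives $\uu_1=[2\;\;{-1}]^\top$, $\uu_2=[1\;\;{-1}]^\top$ and $\lambda_0=1/2$, with the minimum attained at $\w=\uu_1$. The next direction must be orthogonal to $\w$. Taking $\e_1=[1\;\;2]^\top$, we find $\lambda_1=1/6$, and the run returns $B_2=\frac23B$ after two iterations.
\end{example}

In \cite[Remark 3.10]{HJPW} it is asked whether suitable directions lead to any prescribed minimal upper bound below $B$. The same two lemmas show that they do.

\begin{proposition}\label{prop:every}
Let $B$ be an upper bound for $\{A_1,\dots,A_k\}$. Every minimal upper bound $M\le B$ is returned by some run of Algorithm \ref{alg} from $B$.
\end{proposition}

\begin{proof}
Suppose that $B_r\ge M$ and $B_r\ne M$. The spaces $\nullspace(M-A_i)$ span $\F^n$ by Corollary \ref{cor}(1), so there are $j$ and $\vv$ with
\[
M\vv=A_j\vv\qquad\text{and}\qquad \e:=(B_r-M)\vv\ne\zero .
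\]
By Lemma \ref{lem:cs}, the number $\mu=1/\langle \e,\vv\rangle$ is positive and $B_r-\mu\e\e^\ast\ge M\ge A_i$ for all $i$. Lemma \ref{lem:squares} then gives $\e\in E_r^\perp$. So the algorithm does not stop at $B_r$, and we may choose $\e_r=\e$. As $(B_r-A_j)\vv=\e$, we may also choose $\uu_j=\vv$. Then $\lambda_r\le\mu$, and so $B_{r+1}\ge M$.

By Theorem \ref{thm:main}, this can be repeated at most $n$ times. The run therefore reaches $M$, where it stops by Corollary \ref{cor}(1).
\end{proof}

Finally, \cite[Section 4]{HJPW} asks about infinite sets. There the null space condition is no longer necessary for minimality, even for compact sets \cite[Example 4.6]{GuntherKlotz}. The independence of the directions survives, however, in an idealized procedure that assumes a feasible direction and the longest feasible step can be found.

\begin{proposition}\label{prop:infinite}
Let $B_0$ be an upper bound for any non-empty set of $n\times n$ Hermitian matrices. As long as possible, choose $\e_r\ne\zero$ such that $B_r-\lambda\e_r\e_r^\ast$ is an upper bound for some $\lambda>0$, let $\lambda_r$ be the largest such $\lambda$, and put $B_{r+1}=B_r-\lambda_r\e_r\e_r^\ast$. This procedure stops at a minimal upper bound after at most $n$ iterations.
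\end{proposition}

\begin{proof}
The feasible $\lambda\ge0$ form a closed bounded set, so $\lambda_r$ exists. Suppose that $B_m$ has been computed and that $\e_r=\sum_{r<s<m}a_s\e_s$ for some $r<m$. With $c=\sum_s|a_s|^2/\lambda_s>0$, Cauchy--Schwarz gives
\[
\e_r\e_r^\ast\le c\sum_{r<s<m}\lambda_s\e_s\e_s^\ast=c\,(B_{r+1}-B_m).
\]
Then $B_r-(\lambda_r+1/c)\e_r\e_r^\ast\ge B_m$, contrary to the choice of $\lambda_r$. So the directions are independent and $m\le n$.

If $C\le B_m$ is an upper bound other than $B_m$, write $B_m-C=\sum_s\f_s\f_s^\ast$ with $\f_1\ne\zero$. Then $B_m-\f_1\f_1^\ast\ge C$, so the procedure does not stop at $B_m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the main theorem of \cite{HJPW} from the Cauchy--Schwarz inequality and one sum of squares. The algorithm takes at most $n$ iterations because its directions are linearly independent. For a finite set, its possible outputs are exactly the minimal upper bounds $M\le B$, and any run to $M$ takes $\rank(B-M)$ iterations.

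Two matters are not addressed here. Proposition \ref{prop:infinite} does not say how to find the directions and step lengths for an infinite set, and it would be useful to know classes of sets for which this can be done efficiently. Also, all of our results assume exact arithmetic. The effect of rounding, raised in \cite{HJPW}, would need a separate analysis.

\end{document}
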